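\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal T}
\allowdisplaybreaks

\title{Sharp Asymptotics of the Upper Prediction Boundary under Constant Elasticity of Variance Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a constant elasticity of variance process with elasticity $\beta>0$ and let $\ell>0$ be an independent aspiration level. For positive drift and admissible laws of $\ell$, Ma showed that the problem $\inf_{0\le\tau\le T}\E|X_\tau-\ell|$ has an upper stopping boundary $c$ with $c(T-)=\infty$. For positive drift and every law of $\ell$, we determine this blow-up to first order by a convex minorant formula. With $h=T-t$, the rate $c(t)^{-2\beta}\sim2\sigma^2\beta^2h\log(1/h)$ holds if and only if $\E\ell^p<\infty$ for all $0<p<2\beta$. For light tails and for Pareto tails we obtain three-term expansions. We also prove Ma's numerical observation that $c(t)\to\infty$ as $\beta\downarrow0$, and find the first two terms of $\log c(t)$. The proofs identify the stopping set, for every law and every drift, with a Rost barrier whose initial measure has an atom at infinity.
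\end{abstract}

\section{Introduction}

This paper sharpens the solution given by Ma \cite{Ma} to the problem of predicting resistance and support levels. The problem is due to De Angelis and Peskir \cite{DP}, who solved it for geometric Brownian motion. A representative trader has an unobserved target price $\ell$, and one tries to stop the asset price as near to $\ell$ as possible before a horizon $T$. In \cite{Ma} the price is the constant elasticity of variance (CEV) process
\begin{equation}\label{sde}
dX_t=\mu X_t\,dt+\sigma X_t^{\beta+1}\,dB_t,\qquad \mu\in\mathbb R,\quad\sigma>0,\quad\beta>0 .
\end{equation}

The main result there, \cite[Theorem 4.1]{Ma}, assumes that $\mu\ne0$, that $\E\ell<\infty$, and that the law of $\ell$ is admissible. This means that its distribution function is continuous, piecewise $C^1$ and satisfies a single-crossing condition. For $\mu>0$ the stopping set is then a band $a(t)\le x\le c(t)$ whose edges solve two coupled integral equations. The upper edge has no counterpart in \cite{DP}. It is caused by the strict local martingale property of $e^{-\mu t}X_t$. As to its size, the theorem says that it is finite, lies above the median, and satisfies $c(T-)=\infty$. The limit $c(t)\to\infty$ as $\beta\downarrow0$ is observed numerically in \cite[Section 6]{Ma} and is not proved there.

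We determine $c$ in both limits, and we do not assume admissibility. Let $\mu>0$ and $h=T-t$. For every law on $(0,\infty)$, we give an explicit asymptotic equivalent for the time left to maturity when $c$ reaches a high level. It follows that
\[
c(t)\sim\big(2\sigma^2\beta^2h\log(1/h)\big)^{-1/(2\beta)}\quad(h\downarrow0)
\quad\Longleftrightarrow\quad \E\ell^p<\infty\ \text{ for all }0<p<2\beta .
\]
If $\P(\ell>x)=o(x^{-2\beta}/\log x)$, then more precisely
\[
\frac{c(t)^{-2\beta}}{2\sigma^2\beta^2h}=\log\frac1{\mu h}+\frac1{2\beta}\log\log\frac1h-\log\Gamma\Big(\frac1{2\beta}\Big)+o(1).
\]
Heavier tails can change the leading constant, and atoms can make it oscillate. For fixed $h$ and any fixed law, as $\beta\downarrow0$,
\[
\log c(t)=\frac1{2\beta}\log\frac1{\sigma^2\beta h}-\frac{\mathfrak b(\mu^2h^2)}{\mu h\sqrt{2\beta}}+o(\beta^{-1/2}).
\]
Here $\mathfrak b$ is the curve whose Brownian first-passage time has survival function $e^{-\sqrt v}$.

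The starting point is a description of the stopping set that holds for every law and every drift. Reversed in time, it is the Rost barrier \cite{Rost,Chacon} that carries one explicit measure to another. The link between such barriers and optimal stopping is known from McConnell \cite{Mc}, Cox and Wang \cite{CW}, De Angelis \cite{DeA18} and Backhoff-Veraguas et al.\ \cite{BCGH}. Finite-horizon problems with nonsmooth gains and natural boundaries are studied in \cite{DeA22}. The feature particular to our problem is that the initial measure has a unit atom at the entrance boundary $+\infty$, and we prove the version of the link that this requires.

Our main contribution is the asymptotic analysis. Logarithmic rates of a similar form are known for the American put \cite{BBRS}. They are also known, under a regularity condition, for the inverse first-passage problem \cite{CCCS}, where the law of the passage time is prescribed rather than that of the position. We know of no earlier rate for $c$, and of no earlier first-order formula for the start of a Rost barrier with an arbitrary target law.

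Section~\ref{s2} collects facts about the process. Section~\ref{s3} states the problem and proves three lemmas. Section~\ref{s4} contains the main theorem, Section~\ref{s5} gives examples, and Section~\ref{s6} treats the limit $\beta\downarrow0$.

\section{The constant elasticity of variance process}\label{s2}

We refer to \cite{BS,RY} for the standard facts in this section. Throughout,
\[
\nu=\frac1{2\beta},\qquad\kappa=2\mu\beta,\qquad r(x)=\frac{x^{-\beta}}{\sigma\beta},\qquad z(x)=\frac{r(x)^2}2=\frac{x^{-2\beta}}{2\sigma^2\beta^2},
\]
and $\tau_x=\inf\{t>0:X_t=x\}$.

1. \emph{Bessel coordinates}. By It\^o's formula, $R=r(X)$ and $Z=z(X)$ have generators
\begin{equation}\label{gen}
\mathbb L_R=\tfrac12\partial_r^2+\Big(\frac{2\nu+1}{2r}-\mu\beta r\Big)\partial_r,\qquad
\mathbb L_Z=z\partial_z^2+(\nu+1-\kappa z)\partial_z .
\end{equation}
Thus $Z_t=e^{-\kappa t}Z^0_{T_t}$, where $2Z^0$ is a squared Bessel process of dimension $2\nu+2$ and $T_t=(e^{\kappa t}-1)/\kappa$, with $T_t=t$ if $\kappa=0$.

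2. \emph{Starting from infinity}. The process $Z$ can be started at $0$ and never returns there. This defines $\P_\infty$ and makes $X$ a Feller diffusion on $(0,\infty]$. From any starting point, $X_t$ has a density that is continuous in $t>0$. Hence its law is continuous in total variation, and the hitting times of other points have no finite atoms. From a finite point, $X$ immediately visits both sides of that point. It also stays near any given continuous path from that point in $(0,\infty)$, over a bounded time interval, with positive probability.

3. \emph{Natural scale}. A scale function of $X$ is given by $S'(x)=e^{\kappa z(x)}$. Fix $x_0>0$ and let $X_0\in[x_0,\infty]$. Then $\tau_{x_0}<\infty$ a.s., and we put
\begin{equation}\label{Y}
Y_t=S(X_{t\wedge\tau_{x_0}})-S(x_0).
\end{equation}
For finite $X_0$ this is a nonnegative local martingale. By Tanaka's formula, for $0<y<\infty$ the process $Y\wedge y$ is a martingale minus half the local time of $Y$ at $y$. That local time becomes positive immediately after $y$ is hit. We shall use the symmetry
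\begin{equation}\label{sym}
N_t(y',y):=\E(Y_t\wedge y'\mid Y_0=y)=\E(Y_t\wedge y\mid Y_0=y'),\qquad y\in[0,\infty),\ y'\in[0,\infty].
\end{equation}
Indeed, $y\wedge y'$ is the Green function of $Y$ killed at $0$. For finite $y'$, both sides therefore equal $\int_t^\infty p_s(y,y')\,ds$, where $p$ is the symmetric transition density with respect to the speed measure. The case $y'=\infty$ follows by monotone convergence on the left and by the strong Markov property on the right, since $\tau_x\to0$ under $\P_\infty$ as $x\to\infty$.

If $\mu>0$, then $S(0+)=-\infty$. The statements about finite starting points then also hold for $X_0\in(0,x_0]$, with the sign in \eqref{Y} reversed.

\section{Formulation of the problem}\label{s3}

Let $\ell$ be independent of $X$, with an arbitrary distribution function $F$ such that $F(0)=0$. Its medians form an interval $[m,M]\subset(0,\infty)$. Following \cite{DP,Ma}, set
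\begin{equation}\label{V}
G(x)=\int_0^x\big(F(y)-\tfrac12\big)dy=\tfrac12\E\big(|x-\ell|-\ell\big),\qquad
V(t,x)=\inf_{0\le\tau\le T-t}\E_xG(X_\tau),
\end{equation}
and $D=\{(t,x):V(t,x)=G(x)\}$. If $\E\ell<\infty$, the prediction problem has value $2V(0,x)+\E\ell$. Problem \eqref{V} makes sense without this condition, and we do not impose it. Define
\[
\Theta(x)=\sup\Big\{h\ge0:\inf_{\tau\le h}\E_xG(X_\tau)=G(x)\Big\},
\]
the longest horizon for which it is optimal to stop at $x$ at once.

Put $K=[m,M]$ if $\mu>0$ and $K=(0,M]$ if $\mu\le0$. As observed in \cite{Ma}, $\Theta=\infty$ on $K$. Indeed, $G$ is minimal on $[m,M]$, and for $\mu\le0$ and $x\le M$ we have $\E_xX_\tau\le x$, so that $G(x)\le G(\E_xX_\tau)\le\E_xG(X_\tau)$.

\begin{definition}[\textbf{Source and target}]
Let
\[
\Psi(x)=(2F(x)-1)e^{-\kappa z(x)}\quad(\mu>0),\qquad \Psi(x)=(2F(x)-1)^+e^{-\kappa z(x)}\quad(\mu\le0).
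\]
The \emph{source} is the measure $\xi=(d\Psi)^-+\delta_\infty$ and the \emph{target} is $\eta=(d\Psi)^+$. We write $\P_\xi=\int\P_x\,\xi(dx)$.
\end{definition}

The function $\Psi$ has bounded variation, runs from $0$ to $1$, and jumps only upwards. So $\xi$ and $\eta$ are mutually singular measures of the same finite mass, and $\xi$ has no atom in $(0,\infty)$. Also $\xi(K)=0$.

\begin{definition}[\textbf{Barriers and curves}]
A \emph{barrier} is an upper semicontinuous function $\theta:(0,\infty)\to[0,\infty]$. Its hitting time is $\rho_\theta=\inf\{t>0:t\le\theta(X_t)\}$. A \emph{curve} is a nonincreasing left-continuous function $f$ of time $t>0$ with values in $(0,\infty)$. Its passage time is $\inf\{t>0:X_t\le f(t)\}$.
\end{definition}

The passage time $\rho$ of a curve is the hitting time of the barrier $\theta(x)=\sup\{t:f(t)\ge x\}$, where $\sup\emptyset=0$. On $\{0<\rho<\infty\}$ we have $X_\rho=f(\rho)$.

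The first lemma is a switching identity of the kind studied in \cite{CW,BCGH}, with mass at infinity allowed.

\begin{lemma}\label{ver}
Let $X_0$ have any law on $(x_0,\infty]$ under $\P$. Let $\theta$ be a barrier with $\theta(x_0)=\infty$ and $\rho=\rho_\theta>0$ a.s. Put $g(y)=\E(Y_0\wedge y-Y_\rho\wedge y)$. For $x\ge x_0$, $y=S(x)-S(x_0)$ and $h\ge0$,
\begin{equation}\label{switch}
\inf_{\tau\le h}\E_xg(Y_\tau)=U(h,y):=g(y)-\E(Y_0\wedge y-Y_{\rho\wedge h}\wedge y).
\end{equation}
The time $\tau_*=\inf\{u\in[0,h]:h-u\le\theta(X_u)\}$ is optimal, and $U(h-u,Y_u)$ is a $\P_x$-martingale up to $\tau_*$. Moreover, $U(h,y)=g(y)$ if and only if $\P(\tau_x<\rho\wedge h)=0$.
\end{lemma}

\begin{proof}
The difference $g(y)-U(h,y)$ is half the expected local time at $y$ up to $\rho\wedge h$. This gives the last assertion. It also gives $U\le g$, with equality when $h\le\theta(x)$.

By the strong Markov property at $\rho$ and \eqref{sym},
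\[
U(h,y)=\E(Y_h\wedge y-Y_\rho\wedge y;\ \rho>h)=\E\big[N_h(Y_0,y)-N_{(h-\rho)^+}(Y_\rho,y)\big].
\]
Both terms in the last bracket are nonnegative and have mean at most $y$.

Let $X'$ be an independent copy started at $x$, and define $Y'$ and $\tau_*$ from it. Condition on $(Y_0,\rho,X_\rho)$. The process $N_{h-u}(Y_0,Y'_u)$, $0\le u\le h$, is a martingale. The process $N_{(h-u-\rho)^+}(Y_\rho,Y'_u)$ is a martingale until time $(h-\rho)^+$. Afterwards it equals the supermartingale $Y'_u\wedge Y_\rho$. For $(h-\rho)^+\le u<\tau_*$ we have
\[
\theta(X'_u)<h-u\le\rho\le\theta(X_\rho).
\]
So $X'_u\ne X_\rho$ at these times, and no local time is collected.

Integrating, we find that $U(h-u,Y'_u)$ is a submartingale, and a martingale up to $\tau_*$. Hence $U(h,y)\le\E U(h-\tau,Y'_\tau)\le\E g(Y'_\tau)$ for all $\tau\le h$, with equality throughout for $\tau_*$.
\end{proof}

The next proof shifts the barrier in time, a device that goes back to Chacon \cite{Chacon}.

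\begin{lemma}\label{app}
Let $\theta_n,\theta$ be barriers such that every $x$ is the limit of points $x_n$ with $\liminf\theta_n(x_n)\ge\theta(x)$. Then $\limsup\rho_{\theta_n}\le\rho_\theta$ a.s., for any initial law.
\end{lemma}

\begin{proof}
For rationals $0<t_0<t_1$ and $\eps\ge0$, let $E_\eps(t_0,t_1)$ be the event that $t+\eps\le\theta(X_t)$ for some $t\in(t_0,t_1)$. The probabilities of $E_\eps(t_0,t_1)$ and $E_0(t_0+\eps,t_1+\eps)$ are integrals of the same function against the laws of $X_{t_0}$ and $X_{t_0+\eps}$. Their difference therefore tends to $0$ with $\eps$, and Fatou's lemma gives
\[
\lim_{\eps\downarrow0}\P(E_\eps(t_0,t_1))\ge\P(E_0(t_0,t_1)).
\]
So, almost surely on $E_0(t_0,t_1)$, some $E_\eps(t_0,t_1)$ with $\eps>0$ occurs.

In that case there are rationals $t_0<q_1<q_2<t_1$ and $q_3>q_2$ such that the first entry into the closed set $\{\theta\ge q_3\}$ after $q_1$ occurs before $q_2$. Let $x$ be the point of entry. By the strong Markov property, $X$ visits both sides of $x$ during $(q_1,q_2)$. It therefore visits $x_n$ for all large $n$, and $\rho_{\theta_n}<t_1$ for all large $n$.
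\end{proof}

The last lemma compares the times that two curves need in order to absorb ordered masses.

\begin{lemma}\label{cmp}
For $i=1,2$ let $f_i$ be a curve on $(0,h_i]$ with passage time $\rho_i>0$ $\P_\infty$-a.s. If
\[
\P_\infty(\rho_1\le h_1,\ X_{\rho_1}\le x)\le\P_\infty(\rho_2\le h_2,\ X_{\rho_2}\le x)\quad\text{for all }x,
\]
then $h_1\le h_2$.
\end{lemma}

\begin{proof}
Choose $0<x_0<x_1<\min_if_i(h_i)$, and extend $f_i$ by the value $x_0$ after $h_i$. Put $y_1=S(x_1)-S(x_0)$. Lemma~\ref{ver} applies to
\[
g_i(y)=y\,\P_\infty(\rho_i>h_i)+\E_\infty\big((y-Y_{\rho_i})^+;\ \rho_i\le h_i\big).
\]
Since $\P_\infty(\rho_i>h_i)>0$, it shows that immediate stopping at $x_1$ is optimal for $g_i$ with horizon $h$ exactly when $h\le h_i$.

The second term of $g_i$ vanishes at $y_1$ and is at least as large for $i=2$ as for $i=1$. The coefficient of $y$ in the first term is no larger for $i=2$, and $\E_{x_1}Y_\tau\le y_1$. Therefore, for $\tau\le h_1$,
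\[
\E_{x_1}g_2(Y_\tau)-g_2(y_1)\ge\E_{x_1}g_1(Y_\tau)-g_1(y_1)\ge0 .
\]
Hence $h_1\le h_2$.
\end{proof}

Finally we introduce the quantity that governs the blow-up. Let $\mu\ge0$ and $x>M$. Define a function on $[0,r(x)]$ by
\begin{equation}\label{I}
I_x(0)=0,\qquad I_x(s)=-\log\big(\Psi(r^{-1}(s))-\Psi(x-)\big)\in[0,\infty]\quad(0<s\le r(x)).
\end{equation}
Let $A_x$ be its greatest convex minorant, that is, the supremum of the affine functions below it. Set
\begin{equation}\label{T}
\TT(x)=\int_0^{r(x)}\frac{ds}{2A_x'(s)},
\end{equation}
where the integrand is $0$ wherever $A_x=\infty$.

\section{Solution to the problem}\label{s4}

Parts (a) and (b) below characterise the solution without admissibility. Parts (c)--(e) replace the statement $c(T-)=\infty$ of \cite[Theorem 4.1]{Ma} by sharp asymptotics.

\begin{theorem}\label{main}
Let $\beta>0$, let $F$ be any distribution function with $F(0)=0$, and write $h=T-t$.

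\smallskip\noindent{\rm(a)} Let $\mu\in\mathbb R$. Then $D=\{(t,x):T-t\le\Theta(x)\}$, and the first entry time into $D$ is optimal. The function $\Theta$ is the largest barrier $\theta$ that is infinite on $K$ and for which $X_{\rho_\theta}$ has distribution $\eta$ under $\P_\xi$. All such barriers have the same hitting time $\rho$, $\P_\xi$-a.e. If $L^x$ denotes the local time of $S(X)$ at $S(x)$, then
\begin{equation}\label{val}
V(t,x)=G(x)-\tfrac14\E_\xi L^x_{\rho\wedge h}.
\end{equation}

\smallskip\noindent{\rm(b)} Let $\mu\ge0$. For $t<T$ we have $\{x\ge m:(t,x)\in D\}=[m,c(t)]$ with $c(t)=f(h)$. Here $f:(0,\infty)\to[M,\infty)$ is the unique curve whose passage time satisfies $\P_\infty(X_\rho\le x)=\Psi(x)$ for all $x\ge M$. It is continuous if $\mu>0$, and
\begin{equation}\label{fp}
\Psi(f(h)-)\le\P_\infty\big(X_s>f(s)\text{ for all }0<s\le h\big)\le\Psi(f(h)).
\end{equation}

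\smallskip\noindent{\rm(c)} Let $\mu>0$, or let $\mu=0$ and $\ell$ be unbounded. Then $c(T-)=\infty$ and
\begin{equation}\label{taut}
\Theta(x)\sim\TT(x)\qquad(x\to\infty).
\end{equation}

\smallskip\noindent{\rm(d)} Let $\mu>0$. Then $z(c(t))\sim h\log(1/h)$ as $h\downarrow0$ if and only if $\E\ell^p<\infty$ for all $0<p<2\beta$.

\smallskip\noindent{\rm(e)} If $\mu>0$ and $1-F(x)=o(x^{-2\beta}/\log x)$, then as $h\downarrow0$
\begin{equation}\label{light}
\frac{z(c(t))}h=\log\frac1{\mu h}+\nu\log\log\frac1h-\log\Gamma(\nu)+o(1).
\end{equation}
If $\mu\ge0$ and $F$ has, for large $x$, a density $F'(x)\sim p\ell_0^px^{-p-1}$ with $\ell_0>0$ and $0<p<2\beta$, then with $k=p\nu$
\begin{equation}\label{heavy}
\frac{z(c(t))}h=k\log\frac{z(\ell_0)}h+(\nu+1-k)\log\Big(k\log\frac1h\Big)-\log\big(2k\Gamma(\nu+1)\big)+o(1).
\end{equation}
\end{theorem}

For continuous $F$, \eqref{fp} is an equation for the upper boundary alone.

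\begin{proof}
The proof has eight steps.

\medskip
1. We construct a barrier that is infinite on $K$ and carries $\xi$ to $\eta$. As in \cite{CP}, we begin with discrete targets.

Paths cannot cross $K$, so the two sides of $K$ can be treated separately. Above $K$, the source is $\xi$ restricted to $(M,\infty]$, and the target is $\eta$ restricted to $(M,\infty)$ plus $\Psi(M)\delta_M$. If $\mu>0$ there is also a lower side. Its source is $\xi$ restricted to $(0,m)$, and its target is $\eta$ restricted to $(0,m)$ plus $|\Psi(m-)|\delta_m$. The targets add up to $\eta$, and
\begin{equation}\label{order}
\xi(x,\infty]-\eta(x,\infty)=\Psi(x)\ge0\quad(x\ge M),\qquad
\xi(0,x)-\eta(0,x)=-\Psi(x-)\ge0\quad(x\le m).
\end{equation}
In particular, the masses balance on each side. We treat the upper side. For the lower side one reverses the order of the state space. Within this step, $\xi$ and $\eta$ denote the upper source and target, normalised to mass one.

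Round $\eta$ down to the grid $x_j=M+j/n$, $0\le j\le n^2$, and call the result $\eta_n$. Consider barriers that are infinite on $(0,M]$, equal $t_j\in[0,\infty]$ at $x_j$ for $j\ge1$, and vanish elsewhere. The probabilities $p_j=\P_\xi(X_\rho=x_j)$ are continuous in $(t_i)$, because the times $\tau_{x_i}$ have no finite atoms. Also $p_j$ is nonincreasing in $t_i$ for $i\ne j$.

The set where $p_j\le\eta_n\{x_j\}$ for all $j\ge1$ is compact and contains $0$. Take a point of it that maximises $\sum_j\arctan t_j$. Suppose that $p_j<\eta_n\{x_j\}$ for some $j\ge1$. Maximality forces $t_j=\infty$. Then no path crosses $x_j$, so
\[
\xi[x_j,\infty]\le\sum_{i\ge j}p_i<\eta_n[x_j,\infty)=\eta[x_j,\infty),
\]
contrary to \eqref{order}. We have thus found a barrier $\theta_n$ whose hitting time $\rho_n$ embeds $\eta_n$.

Along a subsequence, $\theta_n$ hypo-converges to a barrier $\theta$ \cite[Theorem 7.6]{RW}. This means that the hypothesis of Lemma~\ref{app} holds and that $\limsup\theta_n(x_n)\le\theta(x)$ whenever $x_n\to x$. Hence $\limsup\rho_n\le\rho_\theta\le\tau_M$. Since $\rho_n\le\theta_n(X_{\rho_n})$, every positive limit point of $(\rho_n)$ is at least $\rho_\theta$.

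It remains to keep $\rho_n$ away from $0$. As $\xi\perp\eta$, there are a compact set $Q\subset(0,\infty]$ and an open set $O$ with $\overline O\cap Q=\emptyset$, $\xi(Q)>1-\eps$ and $\eta(O)>1-\eps$. Then
\[
\limsup_n\P_\xi(\rho_n\le s)\le2\eps+\P_\xi(X_0\in Q,\ X\text{ visits }O\text{ by time }s),
\]
and the last term vanishes as $s\downarrow0$. So $\rho_n\to\rho_\theta$ in probability, and $X_{\rho_\theta}$ has law $\eta$.

\medskip
2. We prove (a). Let $\theta$ be any barrier that is infinite on $K$ and carries $\xi$ to $\eta$. Since $\xi\perp\eta$, we have $\rho_\theta>0$ a.e. Apply Lemma~\ref{ver} to the upper source with $x_0=M$; by homogeneity its total mass is irrelevant. By \eqref{order},
\[
g\big(S(x)-S(M)\big)=\int_M^x\Psi\,dS=2\big(G(x)-G(M)\big).
\]
Nothing is lost in \eqref{V} by stopping at $\tau_M$, because $G(M)=\min G$. So \eqref{switch} gives \eqref{val}, with $\rho_\theta$ in place of $\rho$, for $x\ge M$. The lower side is the same, with $g=2(G-G(m))$. On $K$ both sides of \eqref{val} equal $G$.

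The function $U$ in \eqref{switch} is continuous. It follows that $\Theta$ is a barrier, that $D$ has the stated form, and that
\begin{equation}\label{crit}
\Theta(x)\ge h\iff\P_\xi(\tau_x<\rho_\theta\wedge h)=0 .
\end{equation}
In particular $\theta\le\Theta$, so $\rho_\Theta\le\rho_\theta$. For the converse, choose points $x_j$ with $(x_j,\Theta(x_j))$ dense in the graph of $\Theta$. Let $\theta_n$ equal $\Theta$ at $x_1,\dots,x_n$ and $0$ elsewhere. By \eqref{crit}, $\rho_{\theta_n}\ge\rho_\theta$ a.e., so Lemma~\ref{app} gives $\rho_\Theta\ge\rho_\theta$. Thus $\Theta$ itself carries $\xi$ to $\eta$. Lemma~\ref{ver} with $\theta=\Theta$ shows that the entry time into $D$ is optimal.

\medskip
3. We prove (b). For $\mu\ge0$ the function $\Psi$ is nondecreasing on $[M,\infty)$, so the upper source is $\delta_\infty$. Under $\P_\infty$ higher levels are hit first. By \eqref{crit}, $\Theta$ is therefore nonincreasing on $[M,\infty)$. Put $f(h)=\sup\{x\ge M:\Theta(x)\ge h\}$. This is finite, since otherwise $\rho=0$. It is a curve with passage time $\rho$, and \eqref{fp} follows from $X_\rho=f(\rho)$. A jump of $f$ would leave an interval that $X_\rho$ avoids. This is impossible if $\mu>0$, because $\Psi$ is then strictly increasing on $(M,\infty)$.

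Let $\tilde f$ be another curve with the same hitting law and with passage time $\tilde\rho$. If $x\ge M$ and $x\le\tilde f(h)$, then $\P_\infty(\tau_x<\tilde\rho\wedge h)=0$. If $x>\tilde f(h)$, pick $h'<h$ with $\tilde f(h')<x$. With positive probability the path survives until $h'$, is then above $x$, and reaches $x$ before $h$. So \eqref{crit} gives $\tilde f=f$.

For later use we note that \eqref{switch} now reads
\begin{equation}\label{put}
G(x)-V(t,x)=\tfrac12\E_\infty\big(S(x)-S(X_{\rho\wedge h})\big)^+\qquad(x\ge M).
\end{equation}

\medskip
4. We prepare the proof of (c). From now on we work under $\P_\infty$. Under the assumptions of (c), $X_\rho$ is unbounded, so $c(T-)=\infty$. Let $\pi$ be the law of $R_\rho$. For large $x$ write $r=r(x)$ and $\Lambda=-\log\pi(0,r]$, and drop $x$ from \eqref{I} and \eqref{T}. Then
\[
I(s)=-\log\pi[s,r]\ge\Lambda\quad(0<s\le r),\qquad \Lambda\to\infty\quad(x\to\infty).
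\]
The initial slope $a_0=A'(0+)=\inf_sI(s)/s$ lies in $[\Lambda/r,\infty)$. Points $s_n$ with $I(s_n)/s_n\to a_0$ satisfy $\liminf s_n\ge\Lambda/a_0$. By convexity, $A(s)=a_0s$ for $s<\Lambda/a_0$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{bounds}
\frac{\Lambda}{2a_0^2}\le\TT\le\frac{r^2}{2\Lambda},\qquad\TT\ge\frac{s^2}{2I(s)}\quad(0<s\le r).
\end{equation}
Next, let $A_1(s)=\int_0^sA_1'$, where $A_1'$ is nondecreasing with values in $(0,\infty]$. Then
\begin{equation}\label{hardy}
A_1\le I\quad\Longrightarrow\quad\TT\le\int_0^r\frac{ds}{2A_1'(s)} .
\end{equation}
Indeed $A_1\le A$, and for $s$ in the interior of $\{A<\infty\}$,
\[
\int_0^s\Big(\frac1{A_1'}-\frac1{A'}\Big)\ge\int_0^s\frac{(A-A_1)'}{(A')^2}\ge0 .
\]
The first inequality is the convexity of $1/u$. The second follows on integrating by parts, since $(A')^{-2}$ is bounded and nonincreasing.

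\medskip
5. We show that $\limsup\Theta(x)/\TT(x)\le1$. Fix $0<\eps\le1/10$ and an integer $n\ge1/\eps$. Extend the nonincreasing function $1/A'$ by $1/a_0$ to the left of $0$ and by $0$ to the right of $r$. Convolve it with a smooth probability density that is supported in $[0,2/(\eps a_0)]$ and bounded by $\eps a_0$, and add $\eps\TT/r$. The result $P$ is smooth, positive and nonincreasing. By \eqref{bounds}, for large $x$ it satisfies
\[
\frac1{A'}\le P\le\frac{2r}\Lambda,\qquad|P'|\le\eps,\qquad\int_0^rP\le2\TT+\frac2{\eps a_0^2}+\eps\TT\le2(1+\eps)\TT .
\]
For $0\le s\le r$ and $u\ge0$ define
\[
\tilde A(s)=(1-\eps)\int_0^s\frac1P,\qquad\psi(s)=\eps\TT+\frac{1+5\eps}2\int_0^sP,\qquad
\Phi(u,s)=e^{\tilde A(s)}\big((\psi(s)-u)^+\big)^n .
\]
Then $\tilde A\le(1-\eps)I$, $\tilde A''\ge0$, $|\psi''|\le\eps$ and $\psi(r)\le(1+8\eps)\TT$. For large $x$, the drift of $R$ on $(0,r]$ is at least $-\mu\beta r\ge-\eps\tilde A'/2$.

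Where $\Phi>0$, put $j=n\psi'/(\psi-u)$. Then
\[
\frac{\Phi_u}\Phi=-\frac j{\psi'},\qquad\frac{\Phi_s}\Phi=\tilde A'+j,\qquad
\frac{\Phi_{ss}}\Phi=(\tilde A'+j)^2+\tilde A''+\frac{j\psi''}{\psi'}-\frac{j^2}n .
\]
Using $(\tilde A'+j)^2\ge4\tilde A'j$, we obtain
\begin{align*}
\frac{(\partial_u+\mathbb L_R)\Phi}\Phi&\ge\frac{1-2\eps}2(\tilde A'+j)^2-\frac j{\psi'}\Big(1+\frac\eps2\Big)\\
&\ge\frac j{\psi'}\Big((1-2\eps)(1-\eps)(1+5\eps)-1-\frac\eps2\Big)\ge0 .
\end{align*}

Suppose that $\Theta(x)\ge\psi(r)$. Then $R\le r$ up to time $\rho\wedge\psi(r)$, and $\Phi(u,R_u)$ is a bounded submartingale until then. It vanishes at $u=\psi(r)$. Consequently
\[
(\eps\TT)^n=\Phi(0,0)\le\psi(r)^n\int_{(0,r]}\pi[s,r]^{-(1-\eps)}\,\pi(ds)\le(2\TT)^n\,\frac{e^{-\eps\Lambda}}\eps .
\]
The last step uses $\pi\{s\le r:\pi[s,r]\le v\}\le v$. The inequality fails for large $\Lambda$. Hence $\Theta(x)<(1+8\eps)\TT(x)$ for large $x$.

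\medskip
6. We show that $\liminf\Theta(x)/\TT(x)\ge1$. Put $\vartheta(s)=\Theta(r^{-1}(s))$ and $\vartheta(0)=0$. For large $x$ this function is finite, nondecreasing and upper semicontinuous on $[0,r]$. Let $\psi$ now denote its least concave majorant there. It is continuous and nondecreasing, with $\psi(0)=0$ and $\psi(r)=\Theta(x)$. It is affine near every interior point at which $\psi>\vartheta$. Put $v=1/\psi'\in(0,\infty]$, $v_n=v\wedge n$ and $C=2\nu+1$.

Let $J_s$ be the time at which $R$ first reaches $s$. The process $J$ is left-continuous and has independent increments. For a constant $v_0>0$, the function $\phi(s)=\exp\int_0^s(v_0-C/u)^+du$ is $C^1$ and satisfies $\mathbb L_R\phi\le v_0^2\phi/2$. Indeed, for $s>C/v_0$,
\[
\frac{2\mathbb L_R\phi}\phi\le\frac C{s^2}+v_0\Big(v_0-\frac Cs\Big)\le v_0^2 .
\]
Thus $\E_\infty\exp(-v_0^2(J_{s'}-J_s)/2)\le\phi(s)/\phi(s')$ for $s<s'$. Approximating $v_n$ from below by step functions, we see that
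\[
\mathcal M_s=\exp\Big(\int_0^s\big(v_n(u)-C/u\big)^+du-\frac12\int_{[0,s)}v_n^2\,dJ\Big),\qquad0\le s\le r,
\]
is a left-continuous supermartingale with $\mathcal M_0=1$.

We bound $\mathcal M_s$ from below at $s=R_\rho$, on the event $\{R_\rho\le r\}$. There $J_s=\rho\le\psi(s)$, and $J_u\ge\vartheta(u)$ for $u<s$. Each nonempty set $\{u<s:v_n(u)^2>l\}$ is an interval ending at $s$. Its left endpoint $u_l$ is either $0$ or a point near which $\psi$ is not affine. In both cases $\psi(u_l)=\vartheta(u_l)$, so $J_s-J_{u_l}\le\psi(s)-\psi(u_l)$. Integration over $l$ gives
\[
\int_{[0,s)}v_n^2\,dJ\le\int_0^sv_n^2\psi'\le\int_0^sv_n .
\]
Since $v_n$ is nondecreasing, $\{u:uv_n(u)<C/\eps\}$ is an initial interval over which $v_n$ has integral at most $C/\eps$. Outside it, $v_n-C/u\ge(1-\eps)v_n$. Hence
\[
\log\mathcal M_{R_\rho}\ge\Big(\frac12-\eps\Big)\int_0^{R_\rho}v_n-\frac C\eps .
\]
The maximal inequality for nonnegative supermartingales, followed by $n\to\infty$, yields
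\[
I(s)\ge\Big(\frac12-\eps\Big)\int_0^sv-\frac C\eps\qquad(0<s\le r).
\]
Average this with $I(s)\ge\Lambda$, using the weights $1-\eps$ and $\eps$. Once $\Lambda\ge C/\eps^2$, we get $I(s)\ge\frac{1-3\eps}2\int_0^sv$. Now \eqref{hardy} gives $\TT(x)\le\Theta(x)/(1-3\eps)$. This completes the proof of (c).

\medskip
7. We prove (d). By inversion of monotone regularly varying functions and by (c), the stated rate is equivalent to
\begin{equation}\label{rate}
\TT(x)\sim\frac{r^2}{4\log(1/r)} .
\end{equation}
For large $x$, the definition of $\Psi$ gives
\[
2\P(\ell\ge x)\le\pi(0,r]\le2\P(\ell\ge x)+\kappa r^2/2,\qquad\pi[(1-\eps)r,r]\ge C_\eps r^2,
\]
with $C_\eps>0$. If all moments of order below $2\beta$ are finite, then $\P(\ell\ge x)\le r^{2-o(1)}$. Both $\Lambda$ and $I((1-\eps)r)$ are then equivalent to $2\log(1/r)$, and \eqref{bounds} gives \eqref{rate}.

Conversely, \eqref{rate} and \eqref{bounds} give $\pi[(1-\eps)r,r]\le r^{2(1-\eps)^2-o(1)}$. Summing over the radii $(1-\eps)^jr$ gives the same bound for $\pi(0,r]$. As $\eps$ is arbitrary, $\P(\ell\ge x)\le x^{-2\beta+o(1)}$, and the moments are finite.

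\medskip
8. We prove (e) by comparison with explicit curves. These come from the method of mixtures of Robbins and Siegmund \cite{RS}, combined with time inversion as in \cite{Lerche}. Fix $k>0$ and put
\[
\omega(q)=\log\frac1q+(\nu+1)\log\log\frac1q-\log\big(k\Gamma(\nu+1)\big).
\]

\emph{(i).} We claim the following as $(q,w)\to(0,0)$. There is a continuous boundary for $Z$ that increases from $0$ to $w$ during a time $h(q,w)$ and has a positive passage time, such that
\begin{equation}\label{test}
\frac w{h(q,w)}=\omega(q)+o(1).
\end{equation}
Moreover, the mass it absorbs has density $(1+o(1))\,qk\zeta^{k-1}/w^k$, uniformly over the levels $\zeta\in(0,w]$.

Let $\mathcal K(y)=\Gamma(k+1)\,{}_1F_1(k;\nu+1;y)$. By \cite[Chapter 13]{NIST}, this increasing function solves
\[
y\mathcal K''+(\nu+1-y)\mathcal K'=k\mathcal K,
\]
and as $y\to\infty$
\begin{equation}\label{kum}
\mathcal K(y)\sim k\Gamma(\nu+1)e^yy^{k-\nu-1},\qquad\mathcal K'(y)/\mathcal K(y)\to1 .
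\end{equation}
Put $\lambda=q/w^k$ and define $y(s)$, for small $s>0$, by $\lambda s^k\mathcal K(y(s))=1$. Then $\lambda(sy)^k=y^k/\mathcal K(y)$, and the right side decreases to $0$ for large $y$. We follow the boundary $sy(s)$ from $s=0$ until it reaches $2w$. On this range, $y(s)\to\infty$ and $s\to0$ uniformly. Let $\rho^0$ be the time at which $Z^0$ reaches the boundary.

By time inversion \cite[Chapter XI]{RY}, $\hat Z_u=u^2Z^0_{1/u}$ has the law of $Z^0$. The differential equation shows that $\lambda u^{-k}\mathcal K(\hat Z_u/u)$ is a positive local martingale after any positive time. It therefore converges as $u\to\infty$. The limit is $0$, because $\hat Z_u/u$ always has the gamma law with shape $\nu+1$. Doob's maximal identity, applied conditionally at $u=1/s$, gives
\[
\P_\infty(\rho^0\le s)=\E_\infty\big[1\wedge\lambda s^k\mathcal K(Z^0_1)\big].
\]
In particular $\rho^0>0$. By \eqref{kum},
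\[
s\frac d{ds}\P_\infty(\rho^0\le s)=k\lambda s^k\int_0^{y(s)}\mathcal K(y)\frac{y^\nu e^{-y}}{\Gamma(\nu+1)}\,dy=(1+o(1))\,k\lambda\,(sy(s))^k .
\]
At the time $t$ with $T_t=s$, the corresponding boundary for $Z$ is $\zeta=sy(s)/(1+\kappa s)$. It satisfies
\[
\frac{d\log\zeta}{d\log s}=1-\frac{k\mathcal K(y)}{y\mathcal K'(y)}-\frac{\kappa s}{1+\kappa s}=1+o(1).
\]
This gives the monotonicity and the density. When $\zeta=w$, we have $w/t=y(1+O(s))=y+O(w)$ and $y^k/\mathcal K(y)\sim q$. By \eqref{kum}, $y=\omega(q)+o(1)$, which proves \eqref{test}.

\emph{(ii).} Now let $w=z(f(h))$, and let $\pi_h$ be the distribution of $Z_\rho$ on $\{\rho\le h\}$. Suppose that for some $q=q(h)\to0$, with $\Lambda=\log(1/q)$,
\begin{equation}\label{hyp}
\pi_h[uw,w]=(1+o(1))\,q(1-u^k)+o(q/\Lambda)\quad\text{uniformly in }u\in(0,1].
\end{equation}
Take the boundaries of (i) with $w_\pm^k=(1\pm\eps/\Lambda)w^k$ and $q_\pm=(1\pm2\eps)(1\pm\eps/\Lambda)q$. The masses they absorb in $[uw,\infty)$ are
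\[
(1+o(1))(1\pm2\eps)\,q\,(1\pm\eps/\Lambda-u^k)^+ .
\]
For small $h$ these bound $\pi_h[uw,\infty)$ from above and from below, for all $u>0$. Lemma~\ref{cmp} gives $h(q_-,w_-)\le h\le h(q_+,w_+)$. By \eqref{test}, $w/h(q_\pm,w_\pm)=\omega(q)+O(\eps)+o(1)$. Hence
\begin{equation}\label{wh}
w/h=\omega(q)+o(1).
\end{equation}

\emph{(iii).} The measure $\pi_h$ lies between the restrictions of the law of $Z_\rho$ to $(0,w)$ and to $(0,w]$. Under the first hypothesis of (e), this gives
\[
\pi_h[uw,w]=e^{-\kappa uw}-e^{-\kappa w}+O\big(\P(\ell\ge f(h))\big).
\]
So \eqref{hyp} holds with $k=1$ and $q=\kappa w$. Under the second hypothesis, $\Psi'\sim2F'$ because $p<2\beta$. Then \eqref{hyp} holds with $k=p\nu$ and $q=2(w/z(\ell_0))^k$.

In both cases $q=C_0w^k$ for a constant $C_0$, so
\[
\Lambda=k\log(1/h)-\log C_0-k\log(w/h).
\]
By \eqref{wh} we have $w/h\sim\Lambda$, and therefore $\Lambda\sim k\log(1/h)$. Substituting in \eqref{wh},
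\[
\frac wh=k\log\frac1h+(\nu+1-k)\log\Big(k\log\frac1h\Big)-\log\big(C_0k\Gamma(\nu+1)\big)+o(1).
\]
Since $\kappa\Gamma(\nu+1)=\mu\Gamma(\nu)$, this is \eqref{light} in the first case and \eqref{heavy} in the second.
\end{proof}

\section{Examples}\label{s5}

\begin{example}[\textbf{Exponential levels}]
Let $F(x)=1-e^{-\lambda x}$, the law used for the computations in \cite{Ma}. For $\mu>0$ the expansion \eqref{light} applies, and none of its three terms involves $\lambda$. For $\mu=0$, both $\Lambda$ and $I((1-\eps)r)$ in \eqref{bounds} are equivalent to $\lambda x$. Thus $\Theta(x)\sim z(x)/(\lambda x)$, that is,
\[
c(t)\sim\big(2\sigma^2\beta^2\lambda(T-t)\big)^{-1/(2\beta+1)} .
\]
So the exponent of the blow-up changes when the drift vanishes.
\end{example}

\begin{example}[\textbf{Pareto levels}]
Let $\mu>0$ and $1-F(x)=(\ell_0/x)^p$ for large $x$. If $p>2\beta$, then \eqref{light} holds. If $p<2\beta$, then by \eqref{heavy} the boundary is asymptotically higher by the factor $(2\beta/p)^{1/(2\beta)}$. For $\beta>1/2$ both cases occur with $\E\ell<\infty$. For $\beta\le1/2$, part (d) shows that all laws with finite mean have the same first-order rate.
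\end{example}

\begin{example}[\textbf{Levels on a geometric grid}]
Let $\mu>0$, and let $\P(\ell=2^n)$ be proportional to $2^{-np}$ for $n\ge0$, where $k=p\nu\in(0,1)$. For $2^{n-1}<x\le2^n$ put $u=(x/2^n)^\beta$ and $L=\log(1/z(x))$. Then
\[
I_x(s)=kL+O(1)\quad(0<s\le ur),\qquad I_x(s)=L-\log(1-s/r)+O(1)\quad(ur<s<r).
\]
For an upper bound on $\TT$, apply \eqref{hardy} to $1-O(1/L)$ times the convex minorant of the points $(0,0)$, $(ur,kL)$, $(r,L)$. For a lower bound, apply the Cauchy--Schwarz inequality on $[0,ur]$ and, if $u<1-\eps$, on $[ur,(1-\eps)r]$. The bounds agree as $\eps\downarrow0$, and
\[
\Theta(x)\sim\frac{z(x)}{\log(1/z(x))}\left(1+\frac{((u-k)^+)^2}{k(1-k)}\right).
\]
The last factor is a nonconstant periodic function of $\log x$. Hence $z(c(t))/(h\log(1/h))$ has no limit.
\end{example}

\section{Comparative statics}\label{s6}

We now let $\beta\downarrow0$. The limit involves the inverse first-passage problem for a standard Brownian motion $W$. By Ekstr\"om and Janson \cite[Theorems 2.3, 2.5 and 8.2]{EJ}, there is exactly one lower semicontinuous function $\mathfrak b:(0,\infty)\to(-\infty,\infty]$ with
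\begin{equation}\label{ifp}
\P\big(W_u<\mathfrak b(u)\text{ for all }0<u\le v\big)=e^{-\sqrt v}\qquad(v>0),
\end{equation}
and it is continuous. The proof below also shows that it is finite.

\begin{theorem}\label{beta}
Fix $\mu>0$, $\sigma>0$, $h=T-t>0$ and any distribution function $F$ with $F(0)=0$. As $\beta\downarrow0$,
\[
\log c(t)=\frac1{2\beta}\log\frac1{\sigma^2\beta h}-\frac{\mathfrak b(\mu^2h^2)}{\mu h\sqrt{2\beta}}+o(\beta^{-1/2}).
\]
In particular $c(t)\to\infty$.
\end{theorem}

\begin{proof}
Put
\[
y_\beta(s)=\frac{z(f(s))-\nu s}{\sqrt\nu},\qquad y(s)=\frac{\mathfrak b(\mu^2s^2)}\mu .
\]
Since $x=(2\nu^2/(\sigma^2z(x)))^\nu$, it suffices to prove that $y_\beta(h)\to y(h)<\infty$. We argue along a sequence $\beta\to0$ and may pass to subsequences.

\medskip
1. We identify the limit of the passage problem. Under $\P_\infty$ let $\Xi^\beta_s=(Z_s-\nu s)/\sqrt\nu$, so that $\rho=\inf\{s>0:\Xi_s^\beta\ge y_\beta(s)\}$. By \eqref{gen}, $\Xi^\beta$ has drift $(1-\mu Z/\nu)/\sqrt\nu$ and quadratic variation $\int2Z/\nu\,ds$. Also $\E_\infty Z_s\le(\nu+1)s$. So the drift term tends to $0$, and the martingale part is bounded in $L^2$ on bounded time intervals. It follows that $Z_s/\nu\to s$ locally uniformly in probability. The martingale central limit theorem gives $\Xi^\beta\Rightarrow\Xi$, where $\Xi_s=W_{s^2}$. By Skorokhod's representation we may assume almost sure, locally uniform convergence.

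By Theorem~\ref{main}(b), for each $u>0$ and all small $\beta$,
\[
\P_\infty(Z_\rho\ge\nu u)=\Big(2F\big((2\nu/(\sigma^2u))^\nu\big)-1\Big)e^{-\mu u}\to e^{-\mu u}.
\]
As $Z_\rho=\max_{s\le\rho}Z_s$, the law of $\rho$ converges to the exponential law with rate $\mu$.

Along a subsequence, $y_\beta$ epi-converges to a lower semicontinuous $y_*$; that is, $-y_\beta$ hypo-converges to $-y_*$. Let $\rho_*=\inf\{s>0:\Xi_s\ge y_*(s)\}$. For $0<s_0<s_1$, the maximum of $\Xi-y_*$ over $[s_0,s_1]$ is $\Xi_{s_0}$ plus an independent variable, so it is a.s.\ nonzero (compare \cite[Lemma 6.2]{EJ}). Thus $\rho_*$ is unchanged if the inequality in its definition is made strict. Epi-convergence then gives $\limsup\rho\le\rho_*$. It also shows that every positive limit point of $\rho$ is at least $\rho_*$.

The limiting law of $\rho$ has no atom at $0$, so $\rho\to\rho_*$ in probability. Hence $\rho_*$ is exponential with rate $\mu$. Brownian scaling and uniqueness in \eqref{ifp} give $y_*=y$. In particular,
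\begin{equation}\label{low}
\liminf y_\beta(h)\ge y(h).
\end{equation}

\medskip
2. For the reverse inequality we use a probabilistic form of the nondegeneracy argument for obstacle problems \cite{Caf}. Fix $0<\delta<\min(1,h/2)$ and $y_0\in\mathbb R$, and put
\[
\eps_\beta=\sup_{h-\delta\le s\le h}\P_\infty\big(Z_{\rho\wedge s}>\nu s+\sqrt\nu(y_0-\delta)\big).
\]
We claim that there is $\eps_0>0$, depending only on $\mu,h,\delta$, such that
\begin{equation}\label{nd}
\limsup\eps_\beta<\eps_0\quad\Longrightarrow\quad\limsup y_\beta(h)\le y_0 .
\end{equation}

Let $\chi(u,x)=(z(x)-\nu(h-u))/\sqrt\nu-y_0$, and consider the box $\{0\le u\le\delta,\ |\chi|\le\delta\}$. For small $\beta$ it is compact, and on it $x>M$ and $F(x)\ge3/4$. By \eqref{fp},
\[
S'(f(h))\le1/\P_\infty(\rho>h)\to e^{\mu h}.
\]
Now $S'$ is decreasing, and $X_{\rho\wedge s}\ge f(h)$ for $s\le h$. So \eqref{put} gives, for small $\beta$,
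\begin{equation}\label{gap}
G(x)-V(t+u,x)\le e^{\mu h}\eps_\beta\,x\quad\text{on the box}.
\end{equation}
Put $\varphi=u+\chi^2$, and let $\mathbb L_X$ be the generator of $X$. A direct calculation shows that, on the box and for small $\beta$,
\[
(\partial_u+\mathbb L_X)(x\varphi)=x\Big(\mu\varphi+1+\frac{2\chi(1-\kappa z)}{\sqrt\nu}+\frac{2z}\nu\Big)\le C_1x,\qquad C_1=2\mu+2h+2 .
\]

Start $X$ at the point $x$ with $\chi(0,x)=0$. Let $\tau$ be the first time $u$ at which $(t+u,X_u)\in D$, or $|\chi(u,X_u)|=\delta$, or $u=\delta$. The It\^o--Tanaka formula for the convex function $G$, and It\^o's formula for $x\varphi$, give
\[
\E_xG(X_\tau)-G(x)\ge\frac\mu4\E_x\int_0^\tau X_u\,du\ge\frac\mu{4C_1}\E_x\big[X_\tau\varphi(\tau,X_\tau)\big].
\]
By Lemma~\ref{ver}, $V(t,x)=\E_xV(t+\tau,X_\tau)$. Therefore
\[
G(x)-V(t,x)\le\E_x\Big[G(X_\tau)-V(t+\tau,X_\tau)-\frac\mu{4C_1}X_\tau\varphi(\tau,X_\tau)\Big].
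\]
At time $\tau$, either $G=V$ or $\varphi\ge\delta^2$. By \eqref{gap}, the integrand is nonpositive if $\eps_\beta<\eps_0:=\mu\delta^2e^{-\mu h}/(4C_1)$. In that case $(t,x)\in D$, which means $y_\beta(h)\le y_0$. This proves \eqref{nd}.

\medskip
3. We apply \eqref{nd} twice. The event in the definition of $\eps_\beta$ is
\begin{equation}\label{event}
\Xi^\beta_{\rho\wedge s}>y_0-\delta+\sqrt\nu\,(s-\rho)^+ .
\end{equation}
So $\limsup\eps_\beta\le\P(\max_{s\le h}\Xi_s\ge y_0-\delta)$, which is below $\eps_0$ for large $y_0$. Together with \eqref{low}, this shows that $y(h)<\infty$.

Now take any $y_0>y(h)$. By continuity, choose $\delta$ so that $y<y_0-\delta$ on $[h-\delta,h]$. Let $s_\beta\to s$ in this interval. We have $\P(\rho_*=s)=0$. On $\{\rho_*<s\}$, the right side of \eqref{event}, taken at $s_\beta$, tends to infinity in probability. On $\{\rho_*>s\}$, the left side tends to $\Xi_s<y(s)<y_0-\delta$. Hence $\eps_\beta\to0$, and $\limsup y_\beta(h)\le y_0$. Letting $y_0\downarrow y(h)$ and using \eqref{low} completes the proof.
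\end{proof}

Neither term of the expansion depends on the law of $\ell$, and the drift enters only the second. The leading term exceeds any constant multiple of $1/\beta$. This accounts for the very large values of $c$ that \cite{Ma} reports for small elasticities.

\section{Conclusion}

For $\beta>0$, the stopping set of the prediction problem is a time-reversed Rost barrier, whatever the drift and the law of the positive aspiration level. For positive drift, this description gives the blow-up of the upper boundary at maturity for every law, the exact moment condition for the universal rate, and three-term expansions for light and Pareto tails. It also gives the rate at which the boundary disappears as $\beta\downarrow0$. We have not treated negative elasticities, the asymptotics of the lower boundary, or asymptotics under negative drift.

\end{document}
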